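# A Short Proof of the Rounds vs. Queries Tradeoff for Noisy OR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Goyal and Saks proved that computing the OR of $n$ bits in $r$ rounds of noisy queries takes $\Omega(n\log^{(r)} n)$ queries, so that a linear number of queries forces $\Omega(\log^* n)$ rounds. We give a one-page proof, with better constants, that consists of a change of measure and a variance bound. It uses no round elimination, no auxiliary problem and no induction on the number of rounds. Their lower bound for MAX follows in a few lines, for every noise rate below $1/2$.

**ACM Classification:** F.2.3

**AMS Classification:** 68Q17

**Key words and phrases:** noisy decision trees, rounds of adaptivity, change of measure

## 1 Introduction

An algorithm whose queries are answered unreliably has to repeat some of them. Adaptivity lets it spend the repetitions where they are needed, so limiting its rounds of interaction raises its cost. Goyal and Saks [4] determined this tradeoff for OR. The purpose of this note is to give a simpler proof of their lower bound.

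### 1.1 Noisy Boolean decision trees

A *parallel noisy decision tree* (PNDT) submits its queries in batches, called *rounds*, and each answer is flipped independently with probability $\varepsilon$. Feige et al. [3] showed that $O(n)$ noisy queries suffice for $\mathsf{OR}_n$. Newman [9] achieved this in $O(\log^* n)$ rounds and asked whether constantly many rounds are enough. The main theorem of Goyal and Saks rules this out. We prove it in the following form.

**Theorem 1.1.** *Let $\varepsilon\in(0,1/2)$, and let $n,r$ be positive integers with $r\le \log^*_{1/\varepsilon} n-3$. If a (possibly randomized) $r$-round PNDT with noise parameter $\varepsilon$ computes $\mathsf{OR}_n$ with error probability at most $1/4$, then its expected number of queries on the all-zero input is at least*

$$\tfrac14\, n\log^{(r)}_{1/\varepsilon} n .$$

This contains [4, Theorem 1.1], which bounds the worst-case number of queries and has $1/100$ in place of the leading $1/4$ and a constant $C(\varepsilon)$ in place of $3$. For a tree making at most $qn$ queries, the theorem says that either $r\ge\log^*_{1/\varepsilon}n-2$ or $\log^{(r)}_{1/\varepsilon}n\le 4q$. Thus $O(n)$ queries require $\log^*_{1/\varepsilon}n-O(1)$ rounds. The bound also holds in the adversarial noise models of [4], since those adversaries may leave the random noise untouched.

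The proof in [4] passes to an auxiliary "Which Half Problem." A five-step advisor then reveals information so that, outside three bad events, what remains after one round is a smaller uniform instance of that problem. This is iterated with a separate error allowance for each round, and the resulting recurrence is solved.

We leave the tree and the input unchanged, and track only how often the hidden 1 is queried. Two observations suffice.

1. After $t$ queries to a variable, no history is more than $\varepsilon^{-t}$ times likelier when that variable is 1 than when it is 0. So a tree that is cheap on the all-zero input can raise its count of queries to the hidden 1 by only about one exponential per round.
2. If that count ends up below $\log_{1/\varepsilon} n$, the evidence for the 1 is lost in the fluctuations of the zeros.

The tools are borrowed from statistics. Changing measure on an event where one source is sampled only a few times goes back to Lai and Robbins [7], and Huang et al. [5] give a recent general formulation. Drawing all answers in advance is standard in bandit theory [8]. Bounding the variance of an averaged likelihood ratio is standard in signal detection [6].

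Iterated-logarithm tradeoffs are also known for several problems of *locating* a special item [1, 2, 10]. The argument closest to ours is that of Peng and Yang [10, Section 4.1], for a selection problem with Gaussian noise. They transfer tail bounds from a reference input to a planted one, batch by batch, along tower-type thresholds, and our Lemma 3.2 follows the same scheme. We add two things. Charging disjoint events to a single expectation removes the error allowance for each round. The variance bound then handles OR, where the tree is never asked to locate the 1.

### 1.2 Noisy comparison decision trees

A *parallel noisy comparison tree* (PNCT) is defined like a PNDT, except that its inputs are distinct numbers and each query compares two of them. The problem $\mathsf{MAX}_n$ asks for the index of the largest of $n$ inputs. For sufficiently small $\varepsilon$, Goyal and Saks [4, Theorem 1.3] showed that the optimal number of rounds with $O(n)$ comparisons is $\Theta(\log^* n)$. We obtain the lower bound for every $\varepsilon$.

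**Corollary 1.2.** *Let $\varepsilon,n,r$ be as in Theorem 1.1. A randomized $r$-round PNCT with noise parameter $\varepsilon$ that computes $\mathsf{MAX}_{n+1}$ with error probability at most $1/4$ needs at least $\frac14 n\log^{(r)}_{1/\varepsilon} n$ comparisons.*

**Organization of the paper.** Section 2 sets up the probability space and the thresholds. Section 3 proves Theorem 1.1, and Section 4 derives Corollary 1.2. Section 5 raises two questions. None of the proofs relies on a result from the cited papers.

## 2 Preliminaries

In each of its $r$ rounds, a PNDT chooses a finite list of variables among $x_1,\dots,x_n$ and then receives one noisy answer for each item on the list. The list may be empty or contain repetitions. It is a function of the tree's random coins and of the answers from earlier rounds. After round $r$ the tree outputs a bit.

We write $Q_i$ for the total number of queries to $x_i$, and $Q=\sum_i Q_i$. The input whose only 1 is in position $i$ is $e_i$, and $\mathbf 1_B$ is the indicator of an event $B$.

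### 2.1 The table of answers

Draw a table of independent bits $Y_{i,s}$ ($1\le i\le n$, $s\ge1$), independently of the tree's coins, and answer the $s$-th query to $x_i$ with $Y_{i,s}$. Under the measure $\mathbb P_0$, every entry is 1 with probability $\varepsilon$. The measure $\mathbb P_i$ is the same, except that the entries of row $i$ are 1 with probability $1-\varepsilon$. Each query reads a fresh entry, so these measures describe the runs on the all-zero input and on $e_i$, respectively.

Put $\rho=(1-\varepsilon)/\varepsilon>1$. For real $t\ge0$, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $\lfloor t\rfloor$ entries of row $i$ is

$$L_i(t)=\prod_{1\le s\le t}\rho^{\,2Y_{i,s}-1}.$$

It satisfies $0\le L_i(t)\le\rho^t$ and $\mathbb E_0[L_i(t)]=1$.

Call an event *$(i,t)$-determined* if altering the entries $Y_{i,s}$ with $s>t$ never changes whether it occurs. The coins and the other rows have the same law under $\mathbb P_i$ and $\mathbb P_0$, so every $(i,t)$-determined event $B$ satisfies

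$$\mathbb P_i[B]=\mathbb E_0[\mathbf 1_B\,L_i(t)]\le \rho^{t}\,\mathbb P_0[B]. \tag{2.1}$$

### 2.2 Towers and iterated logarithms

Let $b=1/\varepsilon>2$. We write $\log_b^{(r)}$ for the $r$-fold iterate of $\log_b$, and $\log_b^* n$ for the least $k$ with $\log_b^{(k)}n\le1$. Given $n$ and $r$ as in Theorem 1.1, set

$$\lambda=\log_b^{(r)}n,\qquad t_0=0,\qquad t_1=\lambda,\qquad t_{j+1}=b^{t_j}\quad(1\le j\le r).$$

The $t_j$ are increasing, and $t_{r+1}=n$.

**Proposition 2.1.** *We have $\lambda>4$, and $\rho^{t_j}\le t_{j+1}/\lambda$ for $0\le j\le r$.*

*Proof.* Since $r+2<\log_b^*n$, we have $\log_b\log_b\lambda>1$, so $\lambda>b^b>b^2>4$. The second claim is an equality for $j=0$. For $j\ge1$, using $e^u\ge u^2$ for $u\ge0$,

$$t_{j+1}/\rho^{t_j}=(1-\varepsilon)^{-t_j}\ge e^{\varepsilon\lambda}\ge(\varepsilon\lambda)^2\ge\lambda. \qquad\square$$

## 3 Tradeoff lower bound for OR

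We show that a tree making few queries barely notices a 1 planted at a random position.

**Theorem 3.1.** *Let $\varepsilon,n,r$ be as in Theorem 1.1. For any $r$-round PNDT, the event $A$ that it outputs 1 satisfies*

$$\frac1n\sum_{i=1}^n\mathbb P_i[A]-\mathbb P_0[A]\;\le\;\frac{\mathbb E_0[Q]}{n\lambda}+\frac1{2\sqrt\lambda}.$$

*Proof of Theorem 1.1.* The left side is at least $3/4-1/4=1/2$, and the last term is less than $1/4$ because $\lambda>4$. Hence $\mathbb E_0[Q]\ge n\lambda/4$. $\square$

### 3.1 The overflow lemma

Think of $t_j$ as a quota on the total number of queries to one variable in rounds $1,\dots,j$. For $1\le j\le r$, let $H_{i,j}$ be the event that $j$ is the *first* round at which $x_i$ exceeds its quota. These events are disjoint for fixed $i$. Their union $H_i$ is the event that $x_i$ *overflows*.

**Lemma 3.2.** *For every $i$, $\ \mathbb P_i[H_i]\le\mathbb E_0[Q_i]/\lambda$.*

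*Proof.* A run in $H_{i,j}$ reads at most $t_{j-1}$ entries of row $i$ before round $j$. Altering the later entries of that row changes neither the first $j-1$ rounds nor the list of queries chosen for round $j$, so the altered run is still in $H_{i,j}$. Thus $H_{i,j}$ is $(i,t_{j-1})$-determined. By (2.1), Proposition 2.1, and the fact that $Q_i>t_j$ on $H_{i,j}$,

$$\mathbb P_i[H_{i,j}]\;\le\;\rho^{t_{j-1}}\,\mathbb P_0[H_{i,j}]\;\le\;\frac{t_j}{\lambda}\,\mathbb P_0[H_{i,j}]\;\le\;\frac1\lambda\,\mathbb E_0[Q_i\mathbf 1_{H_{i,j}}].$$

Sum over $j$ and use disjointness. $\square$

### 3.2 Proof of Theorem 3.1

A run outside $H_i$ reads at most $t_r$ entries of row $i$, so $A\setminus H_i$ is $(i,t_r)$-determined. By Lemma 3.2 and the equality in (2.1),

$$\mathbb P_i[A]\;\le\;\mathbb P_i[H_i]+\mathbb P_i[A\setminus H_i]\;\le\;\frac{\mathbb E_0[Q_i]}{\lambda}+\mathbb E_0[\mathbf 1_A\,L_i(t_r)].$$

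Let $L=\frac1n\sum_i L_i(t_r)$, so that $\mathbb E_0[L]=1$. Averaging over $i$ and subtracting $\mathbb P_0[A]$ gives

$$\frac1n\sum_i\mathbb P_i[A]-\mathbb P_0[A]\;\le\;\frac{\mathbb E_0[Q]}{n\lambda}+\operatorname{Cov}_0(\mathbf 1_A,L).$$

The variables $L_i(t_r)$ are independent under $\mathbb P_0$, because each is a fixed function of its own row, whichever entries the tree happens to read. Each is nonnegative, has mean 1, and is at most $\rho^{t_r}\le n/\lambda$ by Proposition 2.1. So each has second moment at most $n/\lambda$, and $\operatorname{Var}_0(L)\le1/\lambda$. Since $\operatorname{Var}_0(\mathbf 1_A)\le1/4$, the Cauchy–Schwarz inequality bounds the covariance by $1/(2\sqrt\lambda)$. $\square$

**Remark 3.3.** The intermediate bound of [4, Theorem 4.3] follows as well. There the input has $2n$ bits with a single, uniformly placed 1, and the tree must say which half contains it, with error at most $1/4$. Let $p_1$ and $p_2$ be the probabilities that it answers "second" when the 1 is in the first and in the second half, so $p_2-p_1\ge1/2$. Let $p$ be the same probability on the all-zero input.

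Fix either half to zero and simulate its answers with coins. Theorem 3.1 then bounds $p_2-p$ in terms of the queries to the second half and, after negating the output, $p-p_1$ in terms of the queries to the first half. Adding the two bounds gives

$$\frac12\le\frac{\mathbb E_0[Q]}{n\lambda}+\frac1{\sqrt\lambda}.$$

If $r\le\log_b^*n-4$, then $\lambda>b^{b^b}>16$, and the tree needs at least $n\lambda/4$ queries.

## 4 Comparison trees

The proof of Theorem 1.1 used correctness only on the inputs $0,e_1,\dots,e_n$. On these inputs one Boolean query simulates one comparison exactly, so the perturbation probabilities of [4, Section 5.2] are not needed. We use a standard family of hard instances (see, e.g., [11]): a sorted list, with at most one element moved to the top.

*Proof of Corollary 1.2.* Given $x\in\{0,e_1,\dots,e_n\}$, put $y_i=i+(n+1)x_i$ for $i\le n$, and $y_{n+1}=n+1$. These numbers are distinct, and for $i<k$ we have $y_i>y_k$ if and only if $x_i=1$. A noisy comparison of $y_i$ with $y_k$ is therefore a noisy query to $x_i$, with the same $\varepsilon$. Moreover, the maximum has index $n+1$ if and only if $x=0$.

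The PNCT thus yields a PNDT with the same rounds and queries that computes $\mathsf{OR}_n$ on $0,e_1,\dots,e_n$ with error at most $1/4$. As before, Theorem 3.1 gives $\mathbb E_0[Q]\ge n\lambda/4$. $\square$

## 5 Future work

For error probability $\delta<1/2$, Theorem 3.1 gives a lower bound of $(1-2\delta-o(1))\,n\lambda$ as $\lambda\to\infty$. The proof charges each answer the largest possible likelihood ratio $\rho$, whereas the typical growth per answer under $\mathbb P_i$ is only $\rho^{1-2\varepsilon}$. Does replacing the base $1/\varepsilon$ by $\rho^{1-2\varepsilon}$ give the exact leading constant for the expected number of queries?

The proof also uses just one input and its neighbors. It would be interesting to know how far such local arguments can go toward the problem, posed in [4], of describing the tradeoff for every Boolean function.
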